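# A SHORT PROOF OF THE EQUAL-KL SEPARATION FOR GRPO UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verifier's error rates can be known while the better policy update remains unknown. The main theorem of *Beyond Verifier Reliability* (Anonymous, 2027, Theorem 2) establishes this for a complete menu of GRPO updates at equal KL, and bounds from below the number of trusted labels needed to choose among them. We give a shorter, self-contained proof. Two bounds on a group's reward standard deviation replace the convexity analysis of a Bernstein polynomial. A difference of squares and one use of Cauchy–Schwarz replace the relative-entropy analysis of adaptive queries. The argument covers the entire original parameter range and improves the label bound from $\min\{R/8,\log(1/[4(\delta+\alpha)])/(32\epsilon^2)\}$ to $\min\{R/8,\log(1/[4\delta])/(8\epsilon^2)\}$.

## 1 INTRODUCTION

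Group Relative Policy Optimization (GRPO) turns a verifier's pass/fail judgments into a policy update (Shao et al., 2024). When the verifier accepts some incorrect responses, the value of that update depends on which accepted responses gain probability. Anonymous (2027), called *the source* below, shows that a reliability report can leave this undetermined. Its Theorem 2 exhibits two utility worlds that have the same report, although no configuration in a GRPO menu is good in both.

Two steps carry the difficulty of that theorem. Mean-centered and standardized updates must move probability in opposite directions, and a few adaptively chosen labels must fail to reveal the world. This note simplifies both.

First, we obtain the opposite directions from the range of the group standard deviation. For sixteen binary rewards it is at most $1/2$, and it is at least $\sqrt{15}/16$ unless the rewards all agree. No analysis of its expectation as a function of the pass rate is needed.

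Second, we prove the label bound by multiplying the probabilities of a query's answer in the two worlds. The product is a difference of squares, so the first-order effect of the world cancels. This holds along every transcript, and adaptivity requires no further argument.

The whole proof is Appendix A, which invokes no lemma of the source and no testing or concentration theorem. Appendix B applies the same steps to the source's own instance and to its perturbations.

## 2 Related Work

*The separation.* The closest work is Anonymous (2027), whose proof is the only earlier one we know. We keep its model, its paired probe prompt, its pass rates $1/2$ and $1/16$, and its fixed-count worlds. The calibration along rays, the utility formula at equal weights, and the reduction from selection to testing are also its ideas, and we reprove them. Moya et al. (2026) use opposite correctness assignments for a related purpose: limiting what a monitor can learn from verifier feedback.

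*Group normalization.* Liu et al. (2025) identify the difficulty bias caused by standardization, and Kim & Barke (2026) note that it can rotate a gradient summed over prompts. Bay & Yearick (2026, Theorem 1) write a group's update as its reward standard deviation times an accepted-minus-rejected score difference. They also record the probability of a unanimous group. We start from their identity, which the source also uses in its variance calculations, and include its derivation.

*Sampling lower bounds.* The rate $\epsilon^{-2}\log(1/\delta)$ for estimating an average is classical (Canetti et al., 1995). So is bounding testing errors through $\sum\sqrt{PQ}$ and Cauchy–Schwarz (Kailath, 1967; Le Cam, 1973). Bar-Yossef et al. (2001) and Ben-David & Blais (2020) use the associated Hellinger distance in query complexity. The source reaches the same sum through relative entropy, following Bretagnolle & Huber (1979). We claim no new testing principle. Our observation is that the usual calculation for two biased coins applies directly to these fixed-count worlds, one transcript at a time.

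## 3 Candidates, Utility Worlds, and Reports

We recall the source's setting. Three equally likely prompts $x\in\{0,1,2\}$ have finite response sets, a binary verifier $V$, and policies

$$\pi_\theta(i\mid x)\propto\pi_0(i\mid x)e^{\theta^\top\phi_{x,i}},\qquad P_\theta(x,i)=\tfrac13\pi_\theta(i\mid x),\qquad \theta\in\mathbb R^2 .$$

Prompt $0$ is the *probe*. Its accepted responses form a set $I=I_+\cup I_-$ with $R$ responses in each block. Each has a rejected partner with the same initial probability and feature. Put $\sigma_i=\pm1$ on $I_\pm$, $w_i=P_0(i\mid I)$, and $v=(1,-1)/\sqrt2$.

A *group* consists of a random prompt $X$ and $m$ independent responses $Y_j\sim\pi_0(\cdot\mid X)$. Their rewards $V_j$ have mean $\overline V$ and standard deviation $s=\sqrt{\overline V(1-\overline V)}$. Configuration $(M,m)$ uses advantages $A_j=V_j-\overline V$. Configuration $(S,m)$ uses $A_j=(V_j-\overline V)/s$, taken to be zero when $s=0$. The gradient and candidate of a configuration $c$ are

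$$g_c=\mathbb E\Big[\frac1m\sum_jA_j\nabla_\theta\log\pi_\theta(Y_j\mid X)\big|_{\theta=0}\Big],\qquad P_c=P_{\theta_c},\quad\theta_c=h_cg_c,$$

where $h_c>0$ is chosen to meet a common KL target $K_*$. The menu $\mathcal C$ contains $\mathcal C_{\rm nb}=\{M,S\}\times\{4,8,16\}$ and may also contain the base policy, with $\theta_c=0$.

The unknown utility $U$ is binary on $I$ and zero elsewhere. Value and regret are

$$J_U(P)=\mathbb E_PU,\qquad \mathcal R_{\mathcal C}(c)=\max_{b\in\mathcal C}J_U(P_b)-J_U(P_c).$$

Fix $0<\epsilon\le1/8$ with $R(1/2\pm\epsilon)$ integers. For $z=\pm1$, *world* $\mathcal U_z$ is the set of utilities having exactly $R(1/2+z\sigma\epsilon)$ ones in each block $I_\sigma$.

The report $\mathsf R_\tau(U)$ rounds the initial correctness rates $\mathbb E_{P_0}[U\mid X,V]$ to a grid whose central bin has midpoint $1/2$ and half-width $\tau>0$. Only the rate $\mu(U)=\sum_Iw_iU_i$ can be nonzero. A *selector* sees the model, the candidates with their construction, and the report. It may randomize and adaptively query at most $n$ labels before returning $\widehat c\in\mathcal C$.

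Finally, fix $\alpha,\delta>0$ with $\alpha+\delta<1/4$. For a vector $d$ on $I$, let $\omega_\sigma(d)$ be its maximum minus its minimum on $I_\sigma$, and set

$$r(d)=\sqrt{\tfrac R2\log\tfrac{28}\alpha}\,\big[\omega_+(d)+\omega_-(d)\big].$$

With $d_{c,i}=P_c(i)-P_0(i)$, write $r_c=r(d_c)$ and $q_{z,c}=\sum_Id_{c,i}(1/2+z\sigma_i\epsilon)$. The source's acceptable candidates and good utilities are

$$\mathcal C_z(t)=\big\{c:\ q_{z,c}+r_c\ge\max_b(q_{z,b}-r_b)-t\big\},$$

$$\mathcal G_z=\big\{U\in\mathcal U_z:\ \mu(U)\text{ is in the central bin, and }|J_U(P_c)-J_U(P_0)-q_{z,c}|\le r_c\text{ for all }c\big\}.$$

## 4 Why the Report Cannot Select the Update

We use the instance in Table 1. Prompts 1 and 2 each push one coordinate of $\theta$, and the probe responds to the difference between the coordinates.

Table 1: The instance. Here $e_1,e_2$ are the coordinate vectors.

| Prompt | Responses | Initial probabilities | Features |
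|---|---|---|---|
| 0 | $i\in I$ and its partner | $1/(4R)$ each | $\sigma_iv$ for both |
| 1 | accepted, rejected | $1/2,\ 1/2$ | $\frac4{15}e_1,\ 0$ |
| 2 | accepted, rejected | $1/16,\ 15/16$ | $e_2,\ 0$ |

Standardization gives the hard prompt more relative weight. The factor $4/15$ makes this enough to change which coordinate of the gradient is larger.

**Lemma 1** (Opposite directions)**.** *In Table 1, all six gradients have positive coordinates, and $v^\top g_{M,16}>0>v^\top g_{S,16}$.*

The second lemma concerns labels alone. For a coin with bias $1/2\pm\epsilon$, either outcome has probabilities whose product over the two hypotheses is $(1-4\epsilon^2)/4$, nearly the square of a fair probability. The same cancellation occurs when labels are drawn without replacement.

**Lemma 2** (Identifying the world)**.** *Suppose a randomized procedure adaptively queries at most $n$ labels and outputs a sign. If, for each $z=\pm1$, it outputs $z$ with probability at least $1-\delta$ when $U$ is uniform on $\mathcal U_z$, then*

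$$n\ge\min\left\{\frac R8,\ \frac{\log(1/[4\delta])}{8\epsilon^2}\right\}.\tag{1}$$

Appendices A.1 and A.2 prove the lemmas. The first forces a good choice to reveal the world, and the second counts the labels this requires.

**Theorem 1** (Separation at equal KL)**.** *For the instance in Table 1 and every $K_*>0$, there are unique steps $h_c>0$ with $\mathrm{KL}(P_0\|P_c)=K_*$ for all $c\in\mathcal C_{\rm nb}$. Moreover, there is $t>0$ such that:*

1. *$\mathcal C_+(t)\cap\mathcal C_-(t)=\varnothing$;*
2. *$\mathcal G_z=\mathcal U_z$ for both $z$, and $\mathsf R_\tau$ is constant on $\mathcal G_+\cup\mathcal G_-$;*
3. *every selector with $\inf_{U\in\mathcal G_+\cup\mathcal G_-}\Pr_U(\mathcal R_{\mathcal C}(\widehat c)\le t)\ge1-\delta$ satisfies Eq. (1).*

Appendix A.3 gives the proof. The weights are positive, the features have norm at most one, and

$$\frac{\log(1/[4\delta])}{8\epsilon^2}>4\cdot\frac{\log(1/[4(\delta+\alpha)])}{32\epsilon^2}>0 .$$

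Theorem 1 therefore implies the source's Theorem 2 for every admissible $R,\epsilon,\tau,\alpha,\delta$, with or without the base policy.

The source also shows that the separation survives small perturbations and sampled gradients. Lemma 2 carries the improved constant to that setting.

**Proposition 1** (Perturbed and sampled candidates)**.** *Allow arbitrary positive initial probabilities and any fixed candidate laws constructed without utility labels. If*

$$\tau>\epsilon\Big|\sum_I\sigma_iw_i\Big|+r(w),\qquad\mathcal C_+(t)\cap\mathcal C_-(t)=\varnothing,\tag{2}$$

*then part 3 of Theorem 1 holds with $\delta+\alpha$ in place of $\delta$ in Eq. (1). For the $K_*$ and $t$ of Theorem 1, Eq. (2) holds under all sufficiently small changes to the probabilities and features of Table 1, even if pairing is broken. For each such model, it also holds with probability tending to one when each gradient is averaged over $G\to\infty$ independent groups.*

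Appendix B.2 proves this using the source's reduction. Theorem 1 does not depend on it.

## 5 Discussion

Table 2 compares the two proofs at the steps where they differ.

Table 2: What is replaced. Appendix labels in the middle column refer to the source.

| Step | Source | This note |
|---|---|---|
| Opposite directions | Bernstein expansion, a curvature bound on its coefficients, second differences, and double integration (A.2) | $s\le1/2$, and $s\ge\sqrt{15}/16$ unless $s=0$ |
| Label bound | Bernoulli KL estimate, transcript padding, KL chain rule, and passage from KL to affinity to total variation (B.2) | A difference of squares and Cauchy–Schwarz |

Neither saving depends on changing the instance: Appendix B.1 recovers the source's construction from the same two bounds on $s$. Our main proof also avoids concentration by working at equal weights. We do not count this as new, since the source notes that its radii vanish there.

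The scope is the separation theorem. We do not revisit the source's moment criterion, reuse bounds, or explicit rollout budgets, and we do not claim that the constant $8$ is optimal.

## 6 Conclusion

The equal-KL separation rests on two elementary facts. A group with mixed rewards cannot have a very small standard deviation, and opposite label biases cancel to first order when their likelihoods are multiplied. Together they prove the full theorem with a stronger label bound.

## AI USE STATEMENT

An AI system produced this note, including its proofs. No step relies on machine computation.

# A PROOF OF THE SEPARATION

This appendix proves the two lemmas, which are independent of each other, and then combines them.

## A.1 Proof of Lemma 1

*Proof. The group gradient.* The score of response $i$ is $\phi_{x,i}$ minus a vector depending only on $x$. That vector cancels because the advantages sum to zero. If $s>0$, let $\overline\phi_1$ and $\overline\phi_0$ be the average features of the group's accepted and rejected responses. Then

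$$\frac1m\sum_j(V_j-\overline V)\phi_{x,Y_j}=\overline V(1-\overline V)\,\overline\phi_1-(1-\overline V)\overline V\,\overline\phi_0=s^2(\overline\phi_1-\overline\phi_0).$$

Given the prompt and the rewards, $\overline\phi_1-\overline\phi_0$ has mean

$$D_x=\mathbb E_{P_0}[\phi\mid x,V=1]-\mathbb E_{P_0}[\phi\mid x,V=0].$$

Groups with $s=0$ contribute nothing. Writing $\mathbb E_x$ for expectation over a group at prompt $x$, we obtain

$$g_{M,m}=\frac13\sum_x\mathbb E_x[s^2]\,D_x,\qquad g_{S,m}=\frac13\sum_x\mathbb E_x[s]\,D_x.\tag{A.1}$$

Table 1 has $D_0=0$, $D_1=\frac4{15}e_1$, and $D_2=e_2$, so every gradient has positive coordinates.

*Mean centering.* At pass rate $p$, we have $\mathbb E s^2=p-\mathbb E\overline V^2=(1-1/m)p(1-p)$. Thus $g_{M,m}$ is a positive multiple of $(1/15,\,15/256)$, whose first coordinate is larger.

*Standardization.* Let $m=16$. Always $s\le1/2$, and $s\ge\sqrt{15}/16$ unless the rewards all agree. At prompt 2 they all agree with probability $(15/16)^{16}+16^{-16}<e^{-1}+16^{-16}<3/8$. Hence

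$$\mathbb E_1s\le\frac12,\qquad\mathbb E_2s>\frac58\cdot\frac{\sqrt{15}}{16}>\frac3{20}.\tag{A.2}$$

The first coordinate of $3g_{S,16}$ is at most $2/15$ and the second exceeds $3/20$, so the second is larger. □

## A.2 Proof of Lemma 2

*Proof.* We may assume that $n\le R/8$ and that the procedure queries only distinct members of $I$, since all other answers are already known.

*One answer.* Suppose $k$ labels of $I_\sigma$ have been seen, of which $j$ equal $\ell\in\{0,1\}$. In world $z$, a new label from that block equals $\ell$ with probability

$$p_z=\frac{(R/2-j)+z\sigma(2\ell-1)\epsilon R}{R-k}.$$

Setting $z=0$ defines a third way to answer queries, because the resulting values for $\ell=0,1$ are positive and sum to one. Since $R/2-j\ge3R/8$,

$$\frac{p_+p_-}{p_0^2}=1-\Big(\frac{\epsilon R}{R/2-j}\Big)^2\ge1-\frac{64\epsilon^2}9\ge\frac1{1+8\epsilon^2}\ge e^{-8\epsilon^2}.\tag{A.3}$$

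The middle inequality rearranges to $64\epsilon^2\le1$.

*One transcript.* A transcript $T$ lists the queries, the answers, and the output. Under answering rule $z\in\{-1,0,1\}$, its probability $Q_z(T)$ is the product of its at most $n$ answer probabilities and a factor independent of $z$. That factor is the probability that the procedure produces these queries and this output when fed these answers. Multiplying Eq. (A.3) along $T$ gives

$$Q_+(T)Q_-(T)\ge e^{-8\epsilon^2n}Q_0(T)^2 .$$

*The output.* One of the two signs is output with $Q_0$-probability at least $1/2$. Let $F$ be the set of transcripts ending in that sign. It is the wrong sign in one world, so one of $Q_+(F),Q_-(F)$ is at most $\delta$. By Cauchy–Schwarz,

$$\delta\ge Q_+(F)Q_-(F)\ge\Big(\sum_{T\in F}\sqrt{Q_+(T)Q_-(T)}\Big)^2\ge e^{-8\epsilon^2n}Q_0(F)^2\ge\frac14e^{-8\epsilon^2n}.$$

Taking logarithms proves Eq. (1). □

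## A.3 Proof of Theorem 1

*Proof. Equal KL.* For $c\in\mathcal C_{\rm nb}$, the function $f(h)=\mathrm{KL}(P_0\|P_{hg_c})$ is an average of log-partition functions minus a linear term. It is therefore continuous and convex, with $f(0)=0$. The second coordinate of $g_c$ is positive, so the rejected response of prompt 2 loses all its probability as $h\to\infty$. Hence $f(h)\to\infty$, and $f$ takes the value $K_*$ at exactly one $h_c>0$.

*The common report.* Every $i\in I_\sigma$ has probability $P_\theta(i)=e^{\sigma v^\top\theta}/[12R\cosh(v^\top\theta)]$. Counting the ones in each block gives, for every $U\in\mathcal U_z$,

$$\mu(U)=\frac12,\qquad J_U(P_\theta)=\frac1{12}+\frac{z\epsilon}6\tanh(v^\top\theta).$$

Put $y_c=\frac\epsilon6\tanh(v^\top\theta_c)$. Each $d_c$ is constant on each block, so $r_c=0$ and $q_{z,c}=J_U(P_c)-J_U(P_0)=zy_c$. This proves part 2. It also shows that $\mathcal C_z(t)$ is exactly the set of choices with regret at most $t$ in world $z$.

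*The whole menu.* A choice $c$ has regret $\max_by_b-y_c$ in world $+1$ and $y_c-\min_by_b$ in world $-1$. These regrets sum to $\Delta=\max_by_b-\min_by_b$, which is positive by Lemma 1. Any $0<t<\Delta/2$ therefore gives part 1.

*The label bound.* The selector's initial information is the same for all $U\in\mathcal U_+\cup\mathcal U_-$. Run it with that information, and output $+1$ if $\widehat c\in\mathcal C_+(t)$ and $-1$ otherwise. By part 1, this names the correct world whenever the regret is at most $t$. Its success probability is thus at least $1-\delta$ for each $U$, and also on average over each world. Lemma 2 gives part 3. □

# B THE ORIGINAL INSTANCE AND PERTURBATIONS

This appendix checks that the shorter argument keeps the source's angular margin and its stability under perturbation.

## B.1 The source's training prompts

The source uses the same equal-weight probe with different training prompts. At group size 16 and pass rates $1/2$ and $1/16$, it defines $\lambda>0$ by

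$$\lambda^2=\frac{64}{15}\cdot\frac{\mathbb E_2s}{\mathbb E_1s}.$$

Its prompt 1 has probabilities $(8+\lambda,8-\lambda,8-\lambda,8+\lambda)/32$ and features $(e_1,-e_1,e_1,-e_1)$, with the first two responses accepted. Its prompt 2 has probabilities $(1,7,8)/16$ and features $(e_2,e_2,-e_2)$, with the first response accepted.

Equation (A.2) gives $\lambda^2>32/25>(9/8)^2$. The bound $s\le1/2$ gives $\mathbb E_2s\le1/2$ and $\mathbb E_1s\ge2\mathbb E_1s^2=15/32$. Hence $\lambda\le32/15$, and all listed probabilities are positive.

Here $D_1=\frac\lambda4e_1$ and $D_2=\frac{16}{15}e_2$. By Eq. (A.1), all gradients have positive coordinates, with $g_{M,16}\propto(\lambda,1)$ and $g_{S,16}\propto(1,\lambda)$. Lemma 1 therefore holds. Appendix A.3 then applies, using the response with feature $-e_2$ in the calibration step, so Theorem 1 holds for this instance too.

A positive vector $g$ whose larger coordinate is $\gamma>9/8$ times the smaller satisfies

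$$\frac{(v^\top g)^2}{\|g\|^2}=\frac12-\frac1{\gamma+1/\gamma}>\frac1{290}.$$

This recovers the margin $1/20$ in the source's Eq. (5). Table 1 has that margin as well: its mean-centered ratio is $256/225>9/8$, and its standardized ratio exceeds $(3/20)/(2/15)=9/8$.

## B.2 Proof of Proposition 1

We use one published inequality (Hoeffding, 1963, Theorems 2 and 4). If $W$ is the sum of $k\ge1$ draws without replacement from a list of numbers in an interval of length $\omega>0$, then

$$\Pr(|W-\mathbb EW|\ge u)\le2e^{-2u^2/(k\omega^2)}\qquad(u>0).$$

*Proof. Most utilities are good.* Draw $U$ uniformly from $\mathcal U_z$. Apply the inequality to $\sum_{I_\sigma}d_iU_i$, for both blocks and for $d$ equal to $w$ or one of the six $d_c$, at threshold $u=\omega_\sigma(d)\sqrt{(R/2)\log(28/\alpha)}$. A sum with $\omega_\sigma(d)=0$ is constant, and each other sum exceeds its threshold with probability at most $\alpha/14$. With probability at least $1-\alpha$, all gain bounds therefore hold and

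$$\Big|\mu(U)-\frac12\Big|\le\epsilon\Big|\sum_I\sigma_iw_i\Big|+r(w)<\tau .$$

Thus $\Pr(U\in\mathcal G_z)\ge1-\alpha$.

*Selection identifies the world.* If $U\in\mathcal G_z$ and $c$ has regret at most $t$, then

$$q_{z,c}+r_c\ge J_U(P_c)-J_U(P_0)\ge\max_b(q_{z,b}-r_b)-t,$$

so $c\in\mathcal C_z(t)$. Run the selector with the central report regardless of $U$, allow it $n$ queries, and decode as in Appendix A.3. The error in each world is at most $\delta+\alpha$, and Lemma 2 applies.

*The conditions persist.* At Table 1, the first condition in Eq. (2) reads $\tau>0$. The second says that each $c$ satisfies $q_{z,c}+r_c<\max_b(q_{z,b}-r_b)-t$ for some $z$. These are finitely many strict inequalities.

The calibrated steps depend continuously on the initial probabilities, features, and gradient vectors. Indeed, for $0<h'<h_c<h''$, the inequalities $f(h')<K_*<f(h'')$ survive small changes, and convexity keeps the positive root unique. Hence Eq. (2) holds on an open set of probabilities, features, and gradient vectors containing those of Table 1.

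Expected gradients are continuous in the model by Eq. (A.1), which does not use pairing. Small perturbations therefore remain in this open set. By the law of large numbers, so do their empirical gradients, with probability tending to one. For every such realization, the label bound applies to the realized menu. □
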